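# Dimension dependence of three-term conjugate gradient projection methods for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** On several test problems, the iteration counts reported for the three-term projection methods of Koorapetse and Kaelo grow like the square root of the dimension $n$. We explain this growth and ask whether other search directions can avoid it. We treat solvable, unconstrained, monotone Lipschitz equations with fixed parameters and tolerance. We add a restart and a stopping test at the trial point, and exclude trial points that are exact zeros. For problems made of identical blocks with identical starting values, the count has order $\sqrt n$ exactly when the associated monotone flow has finite length, and order $n$ exactly when this flow does not converge. Every intermediate exponent occurs. In the two extreme cases, lower bounds of the same order hold for all choices of directions. Without any block structure, if some directions reach a suitable smaller tolerance in $\bar N$ iterations with the same line search, then the three-term methods need $O((1+\bar N)\log(2+\bar N))$ iterations, uniformly in $n$.

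**Mathematics Subject Classification** 90C30 · 90C56 · 65K05 · 47H05

## 1 Introduction

This paper concerns the number of iterations needed to solve

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

when $n$ is large and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Many derivative-free methods for Problem (1.1) use the hyperplane projection of Solodov and Svaiter [13]. From an iterate $x_k$ and a direction $d_k$ they form a trial point $z_k=x_k+\alpha_kd_k$ and set

$$x_{k+1}=x_k-\nu_kF(z_k),\qquad \nu_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.2}$$

A common line search is that of Li and Li [11]. With $w_k=z_k-x_k$ and a parameter $\mu>0$, it requires

$$-F(z_k)^Tw_k\ge\mu\|F(z_k)\|\,\|w_k\|^2. \tag{1.3}$$

Ahookhosh et al. [1] combined this scheme with three-term directions. Building on their work, Koorapetse and Kaelo [10] took $d_0=-F_0$ and

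$$d_k=-F_k+\beta_kw_{k-1}-\theta_ky_{k-1}, \tag{1.4}$$

where $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. Their parameter $\beta_k$ is either

$$\beta_k^{\rm DPRP}=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma\|y_{k-1}\|^2F_k^Td_{k-1}}{\|F_{k-1}\|^4}$$

or a truncation $\max\{\beta_k^{\rm DPRP},\xi_k\}$ with $\xi_k\le0$. Their methods 3TCGPB1 and 3TCGPB2 use, respectively,

$$\theta_k=\frac{\sigma F_k^Ty_{k-1}\,(\|w_{k-1}\|^2-d_{k-1}^Tw_{k-1})}{\|F_{k-1}\|^4},\qquad
\theta_k=\frac{F_k^Tw_{k-1}}{\|F_{k-1}\|^2}-\frac{\sigma (F_k^Ty_{k-1})(d_{k-1}^Tw_{k-1})}{\|F_{k-1}\|^4}.$$

The theory of such methods now includes general convergence frameworks [4], convergence without Lipschitz continuity [7] and worst-case upper bounds on the number of iterations [8]. We know of no result that determines the count on a given problem as the dimension grows, or that compares a method with the best possible directions for that problem.

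We do both by means of the flow $u'=-F(u)$, $u(0)=x_0$. Our results assume that $F$ is Lipschitz and has a zero, and they use the safeguards and conventions of Sect. 2.

- If $F$ is strongly monotone and the trajectory has length $\Lambda$, then any directions need at least $\mu\Lambda$ iterations. The three-term methods need at most $\mu\Lambda/\rho$, where $\rho$ is the backtracking factor. Both bounds hold up to an additive squared logarithm (Corollary 3.8).
- If the problem consists of $\ell$ identical blocks whose flow approaches distance $r$ from the solution set, then any directions need at least $\frac{16}{27}\mu^2r^2\ell$ iterations. The three-term methods need between $\mu^2r^2\ell$ and $\mu^2r^2\ell/\rho^2$. These bounds hold up to $o(\ell)$ (Theorem 3.11).
- On every problem, the three-term methods are within a logarithmic factor of the best directions, when the latter are run to a smaller tolerance independent of $n$ (Theorem 3.12). Under an error bound, the logarithm and the change of tolerance are unnecessary (Theorem 3.9).

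Comparing discrete schemes with monotone flows is a classical technique; see Kobayashi [9] and the survey [12]. Lengths of gradient trajectories are studied in [6], and proximal steps of fixed length for minimization in [5]. Here the comparison must hold for arbitrary directions and must bound the number of steps from both sides.

Section 2 gives the motivation and the algorithm, and Sect. 3 proves the bounds. Section 4 compares them with the published counts, and Sect. 5 concludes.

## 2 Motivation and algorithm

Our starting point is Table 1 of [10]. For $n=10\,000$, $20\,000$ and $50\,000$ it reports $38$, $52$ and $82$ iterations, the same for all four methods tested. These numbers are close to $0.37\sqrt n$, although the problem merely repeats one scalar equation. Tables 3 and 4 of [10] show similar growth.

The proof of [10, Lemma 3.5] contains the inequality $\|w_k\|\le1/\mu$, so covering a distance $R$ takes at least $\mu R$ iterations. This does not determine the count, because the iterates need not travel straight. We therefore ask which quantity does determine it, and whether better directions can find a shortcut.

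Two safeguards are needed. First, when $\beta_k=\beta_k^{\rm DPRP}$, the direction of 3TCGPB2 satisfies

$$F_k^Td_k=-\|F_k\|^2+\sigma\alpha_{k-1}\frac{(F_k^Ty_{k-1})^2\|d_{k-1}\|^2-(F_k^Td_{k-1})^2\|y_{k-1}\|^2}{\|F_{k-1}\|^4}.$$

The last term vanishes when $y_{k-1}$ and $d_{k-1}$ are parallel, but not in general. We therefore enforce descent by a restart and do not use Lemmas 3.2 and 3.3 of [10]. Second, as in [1], we also test the residual at $z_k$.

---

**Algorithm 1** Safeguarded 3TCGPB1 and 3TCGPB2

1. Choose $x_0\in\mathbb R^n$, $\sigma,\mu,\epsilon,s>0$ and $\rho,\tau\in(0,1)$. Put $k=0$.
2. If $\|F_k\|\le\epsilon$, return $x_k$.
3. Compute $d_k$ from (1.4). If $F_k^Td_k>-\tau\|F_k\|^2$ or $\|d_k\|>\|F_k\|/\tau$, replace $d_k$ by $-F_k$.
4. Choose $s_k\ge s$. Let $\alpha_k$ be the largest of $s_k,\rho s_k,\rho^2s_k,\dots$ for which (1.3) holds.
5. If $\|F(z_k)\|\le\epsilon$, return $z_k$.
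6. Compute $x_{k+1}$ from (1.2), increase $k$ by one and go to Step 2.

---

Step 4 allows a constant initial step. It also allows the finite-difference step of [10], taken with a positive sign, which is at least $\tau^3/L$ whenever it is defined and $F$ is $L$-Lipschitz.

If $F(z_k)=0$, then (1.3) is vacuous and (1.2) is undefined. **We exclude this case throughout.**

**Definition 2.1** A run is *admissible* if it follows Algorithm 1 with Steps 3 and 4 replaced by any choice of $z_k\ne x_k$ satisfying (1.3). The choice may use complete knowledge of $F$. The run is *regular* if it uses Step 4 and, for a constant $K$,

$$F_k^Td_k\le-\tau\|F_k\|^2,\qquad \|d_k+F_k\|\le K. \tag{2.1}$$

The index at which a run stops is denoted by $N$.

Lower bounds on $N$ are trivial for runs that never stop, and we shall see that regular runs always stop. In the theorems we may therefore assume $N<\infty$.

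## 3 Iteration counts of the methods

We work under the following assumption.

**Assumption 3.1**

A1. The set $S=F^{-1}(0)$ is nonempty.

A2. $F$ is monotone on $\mathbb R^n$.

A3. $F$ is $L$-Lipschitz on $\mathbb R^n$.

The letters $c$ and $C$ denote positive constants depending only on $L,\mu,\epsilon$, on the other parameters of Algorithm 1 and (2.1), and on the modulus $m$ when one is assumed. They never depend on $n$ or $x_0$, and $C$ may change from line to line.

Let $u$ solve $u'=-F(u)$, $u(0)=x_0$, and put

$$\Lambda(T)=\int_0^T\|F(u(t))\|\,dt,\qquad D(T)=\operatorname{dist}(u(T),S).$$

We use the following standard facts [2]. The flow is nonexpansive, and both $\|F(u(t))\|$ and $D(t)$ are nonincreasing. If $F$ is strongly monotone with modulus $m$, then $\|F(u(t))\|\le e^{-mt}\|F_0\|$.

Write $h=1/\mu$ and $h_k=\|x_{k+1}-x_k\|$.

**Lemma 3.2** *In an admissible run, for $k<N$ and $j\le N$,*

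$$\mu\|w_k\|^2\le h_k\le\|w_k\|\le h,\qquad \|x_{k+1}-z_k\|^2=\|w_k\|^2-h_k^2, \tag{3.1}$$

$$\sum_{j\le k<N}h_k^2\le\operatorname{dist}(x_j,S)^2. \tag{3.2}$$

*The distance from $x_k$ to each point of $S$ is nonincreasing. The returned point is within $h$ of $x_N$, so $\|F_N\|\le\epsilon+Lh$.*

*Proof* We have $h_k=-F(z_k)^Tw_k/\|F(z_k)\|$. Hence (1.3) and the Cauchy–Schwarz inequality give the inequalities in (3.1). They also give $\|w_N\|\le h$ if $z_N$ is returned. The equality in (3.1) holds because $x_{k+1}-z_k$ is orthogonal to $F(z_k)$. For $x^*\in S$,

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-h_k^2-2\nu_kF(z_k)^T(z_k-x^*)\le\|x_k-x^*\|^2-h_k^2 .$$

Summation gives (3.2). □

**Lemma 3.3** *The runs of Algorithm 1 are regular, with $K$ independent of $n$. No restart occurs when $\|F_k\|\ge K/(1-\tau)$.*

*Proof* Put $P=\|F_{k-1}\|>\epsilon$. We have $\|w_{k-1}\|\le h$, $\|y_{k-1}\|\le Lh$, $\|d_{k-1}\|\le P/\tau$ and $\|F_k\|\le P+Lh$. Since $|\beta_k|\le|\beta_k^{\rm DPRP}|$, substitution gives

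$$|\beta_k|+|\theta_k|\le C\|F_k\|/P^2\le C/P$$

for both methods. Thus the direction (1.4) satisfies $\|d_k+F_k\|\le K$, and Step 3 ensures (2.1). If $K\le(1-\tau)\|F_k\|$, this direction passes both tests of Step 3. □

**Lemma 3.4** *In a regular run, for $k<N$,*

$$h_k\ge c,\qquad \|w_k\|-h_k\le\frac{C}{\|F_k\|},\qquad h_k\ge\rho h-\frac{C}{\|F_k\|},\qquad \frac1{\|F_k\|}\le C\nu_k. \tag{3.3}$$

*In particular, $N\le D(0)^2/c^2$.*

*Proof* Let $\hat d=d_k/\|d_k\|$ and $\tau'=\tau/(1+K/\epsilon)$. By (2.1),

$$-F_k^T\hat d\ge\max\{\tau'\|F_k\|,\ \|F_k\|-2K\}.$$

A trial point $z=x_k+b\hat d$ is accepted when $-F(z)^T\hat d\ge\mu b\|F(z)\|$. For $0<b\le h$, this follows from $-F_k^T\hat d\ge\mu b\|F_k\|+2Lb$. Put $C_1=2(K+Lh)$. Then every positive $b$ up to

$$b_k=\max\left\{\frac{\tau'}{\mu+2L/\epsilon},\ h\Big(1-\frac{C_1}{\|F_k\|}\Big)\right\}$$

is accepted. The first trial length is at least $s\tau\|F_k\|$, so

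$$\|w_k\|\ge\min\{s\tau\|F_k\|,\ \rho b_k\}.$$

This gives $h_k\ge\mu\|w_k\|^2\ge c$ and $\|w_k\|\ge\rho h-C/\|F_k\|$. Moreover,

$$\frac{h_k}{\|w_k\|}=\frac{-F(z_k)^T\hat d}{\|F(z_k)\|}\ge\frac{\|F_k\|-2K-Lh}{\|F_k\|+Lh}\ge1-\frac{C_1}{\|F_k\|}.$$

The second and third inequalities of (3.3) follow. The fourth follows from $\nu_k=h_k/\|F(z_k)\|\ge c/(\|F_k\|+Lh)$. The bound on $N$ follows from (3.2). □

We now regard $\nu_k$ as a time step. Put $t_k=\sum_{j<k}\nu_j$, and for $t_k\le t\le t_{k+1}$ define

$$X(t)=x_k-(t-t_k)F(z_k),\qquad H(t)=\sum_{j<k}h_j^2+\|w_k\|^2-\|X(t)-z_k\|^2 .$$

The distance $\|X(t)-z_k\|$ decreases during the step and is at most $h$. By (3.1), $H$ is continuous and nondecreasing, with $H(t_k)=\sum_{j<k}h_j^2$.

**Lemma 3.5** *In an admissible run, for $0\le t\le t_N$,*

$$\|X(t)-u(t)\|\le Lht,\qquad \big|\,\|X'(t)\|-\|F(u(t))\|\,\big|\le Lh(1+Lt). \tag{3.4}$$

*If $U$ solves $U'=-F(U)$ on a subinterval, with any initial value, then on that subinterval*

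$$\frac{d}{dt}\left(\|X-U\|^2+H\right)\le2h\|F(U)\|. \tag{3.5}$$

*The statements involving derivatives hold away from the times $t_k$.*

*Proof* During step $k$, monotonicity applied to $X$ and $u$ gives

$$\tfrac12\tfrac{d}{dt}\|X-u\|^2\le-(F(z_k)-F(X))^T(X-u)\le Lh\|X-u\|.$$

This proves the first bound in (3.4). The second follows from $\|z_k-u(t)\|\le h+Lht$. Monotonicity applied to $z_k$ and $U$ gives

$$\tfrac12\tfrac{d}{dt}\|X-U\|^2\le-(F(z_k)-F(U))^T(X-z_k)=-\tfrac12H'+F(U)^T(X-z_k),$$

which proves (3.5). □

By a *block problem* we mean

$$F(a_1,\dots,a_\ell)=(G(a_1),\dots,G(a_\ell)),\qquad x_0=(a_0,\dots,a_0),\qquad n=p\ell,$$

where $G:\mathbb R^p\to\mathbb R^p$ is fixed, satisfies Assumption 3.1, and $G(a_0)\ne0$. Let $\Phi_t$ be the flow of $-G$, and put $g(t)=\Phi_ta_0$ and $S_G=G^{-1}(0)$. Define

$$\Lambda_G=\int_0^\infty\|g'(t)\|\,dt,\qquad r=\lim_{t\to\infty}\operatorname{dist}(g(t),S_G).$$

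The trajectory $g$ converges exactly when $r=0$. We consider one run for each $\ell$, with the same parameters, and let $\ell\to\infty$. The directions may differ from block to block.

The next lemma is a form of a theorem of Dafermos and Slemrod [3]. We include a proof of the version needed here.

**Lemma 3.6** *Every cluster point $\bar a$ of $g$ at infinity lies in a set $\mathcal K$ that is invariant under all resolvents $(I+\nu G)^{-1}$, $\nu>0$, and satisfies $G(a)^T(a-a^*)=0$ for all $a\in\mathcal K$ and $a^*\in S_G$.*

*Proof* Choose $T_i$ with $g(T_i)\to\bar a$ and $T_{i+1}-T_i\to\infty$, and put

$$\mathcal K=\{a:\Phi_{T_{i+1}-T_i}\,a\to a\}.$$

By nonexpansiveness, $\mathcal K$ is closed, is invariant under the flow, and contains $\bar a$ and $S_G$.

For $a,b\in\mathcal K$, the function $\|\Phi_ta-\Phi_tb\|$ is nonincreasing and tends to its initial value along a sequence of times tending to infinity. It is therefore constant. Differentiating with $b=a^*$ gives the orthogonality. A nonexpansive map that preserves the distance between $a$ and $b$ is affine on $[a,b]$, so $\mathcal K$ is convex.

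Let $a\in\mathcal K$ and $b+\nu G(b)=a$, and let $\pi$ be the projection of $b$ onto $\mathcal K$. Invariance under the flow gives $G(\pi)^T(b-\pi)\ge0$. Monotonicity then gives $(a-b)^T(b-\pi)\ge0$. Since also $(a-\pi)^T(b-\pi)\le0$, we obtain $b=\pi\in\mathcal K$. □

**Theorem 3.7** *Let Assumption 3.1 hold and let $T\ge0$. Every admissible run satisfies*

$$N\ge\mu\Lambda(T)-C(1+T)^2. \tag{3.6}$$

*Every regular run satisfies*

$$N\le\frac\mu\rho\Lambda(T)+C(1+T)^2+C\big(\Lambda(\infty)-\Lambda(T)\big). \tag{3.7}$$

*Proof* For $t<t_N$, (3.4) gives $\|F(u(t))\|\le\|X'(t)\|+Lh(1+Lt)$. For $t\ge t_N$,

$$\|F(u(t))\|\le\|F(u(t_N))\|\le\|F_N\|+L^2ht_N\le\epsilon+Lh(1+Lt).$$

The path $X$ has length at most $Nh$, so integration over $[0,T]$ proves (3.6).

For a regular run, let $j\le N$ be the largest index with $t_j\le T$. By (3.3) and (3.4),

$$\rho hj\le\sum_{k<j}(h_k+C\nu_k)\le\Lambda(T)+C(1+T)^2 .$$

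If $j<N$, then (3.3)–(3.5) also give

$$c^2(N-j-1)\le H(t_N)-H(T)\le(LhT)^2+2h\big(\Lambda(\infty)-\Lambda(T)\big).$$

These two estimates prove (3.7). □

**Corollary 3.8** *Let Assumption 3.1 hold. The following lower bounds hold for admissible runs, and the upper bounds for regular runs.*

(a) *If $F$ is strongly monotone with modulus $m$ and $R=D(0)$, then*

$$\mu\Lambda(\infty)-C\ln^2(2+R)\le N\le\frac\mu\rho\Lambda(\infty)+C\ln^2(2+R).$$

(b) *For a block problem, with $\Lambda_G=\infty$ allowed,*

$$\mu\Lambda_G\le\liminf_{\ell\to\infty}\frac N{\sqrt\ell},\qquad\limsup_{\ell\to\infty}\frac N{\sqrt\ell}\le\frac\mu\rho\Lambda_G .$$

*Proof* For (a), take $T=m^{-1}\ln(2+R)$, so that $\Lambda(\infty)-\Lambda(T)\le L/m$. For (b), note that $\Lambda(T)=\sqrt\ell\int_0^T\|g'\|\,dt$. Divide by $\sqrt\ell$, let $\ell\to\infty$, and then let $T\to\infty$. □

When the trajectory is long, the count is governed by

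$$M=\inf_{T\ge0}\left\{\Lambda(T)+D(T)^2\right\}.$$

**Theorem 3.9** *Under Assumption 3.1, every regular run satisfies $N\le C(1+M)$. If in addition $\|F(x)\|\ge m\operatorname{dist}(x,S)$ along $u$, with $m>0$, then every admissible run satisfies $M\le C(1+N)$.*

*Proof* For the first claim, fix $T$ and define $j$ as in the proof of Theorem 3.7.

**Case I** If $j=N$, then $c^2N\le H(t_N)\le2h\Lambda(T)$ by (3.5).

**Case II** If $j<N$, then $\|x_j-X(T)\|\le h$. By (3.2) and (3.5),

$$c^2N\le H(T)+\big(h+\|X(T)-u(T)\|+D(T)\big)^2\le3h^2+6h\Lambda(T)+3D(T)^2 .$$

For the second claim, let $C_0$ be the constant in (3.6) and put $B=4C_0/(\mu m)$. By continuity there is $T$ with $D(T)=BT$. Then

$$\Lambda(T)\ge T\|F(u(T))\|\ge mBT^2 .$$

Hence (3.6) gives $N\ge\frac\mu2\Lambda(T)-2C_0$, while $M\le(1+B/m)\Lambda(T)$. □

**Corollary 3.10** *For every $\gamma\in(\frac12,1)$ there is a block problem with $p=2$ on which regular runs take $\Theta(n^\gamma)$ iterations and all admissible runs take $\Omega(n^\gamma)$.*

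*Proof* Let $q=\gamma/(1-\gamma)>1$ and $\|a_0\|=1$, and put

$$G(a)=a^\perp+\min\{\|a\|,1\}^q\,a,$$

where $a^\perp$ is $a$ rotated by a right angle. This map is Lipschitz. It is monotone, being a skew map plus the gradient of a convex function. Also $\|a\|\le\|G(a)\|\le\sqrt2\|a\|$, so Theorem 3.9 applies with $m=1$. The radius $b=\|g(t)\|$ obeys $b'=-b^{q+1}$. Thus $M$ has the order of

$$\min_{0<b\le1}\left\{\sqrt\ell\,(b^{1-q}-1)+\ell b^2\right\},$$

which is of order $\ell^{q/(q+1)}=\ell^\gamma$. □

We next treat flows that do not converge. No error bound is needed.

**Theorem 3.11** *For a block problem, admissible runs satisfy*

$$\liminf_{\ell\to\infty}\frac N\ell\ge\frac{16}{27}\mu^2r^2,$$

*and regular runs satisfy*

$$\mu^2r^2\le\liminf_{\ell\to\infty}\frac N\ell\le\limsup_{\ell\to\infty}\frac N\ell\le\frac{\mu^2r^2}{\rho^2}.$$

*Proof* Take $\bar a$ and $\mathcal K$ from Lemma 3.6, so that $\operatorname{dist}(\bar a,S_G)=r$. Fix $\delta>0$ and $T$ with $\|g(T)-\bar a\|\le\delta$. Uniqueness for the differential equation gives $G(g(T))\ne0$. Asymptotic notation below refers to $\ell\to\infty$ with $\delta$ and $T$ fixed.

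Let $k_0$ be the largest index with $t_{k_0}\le T$. Let $k_1$ be the first index with $\|F_{k_1}\|\le\ell^{1/8}$, which exists for large $\ell$ by Lemma 3.2. For $k\le k_0$, (3.4) gives $\|F_k\|\ge\sqrt\ell\,\|G(g(T))\|-L^2hT$. Hence $k_0<k_1$ for large $\ell$.

We compare the run with the proximal sequence

$$v_{k_0}=(\bar a,\dots,\bar a),\qquad v_{k+1}+\nu_kF(v_{k+1})=v_k .$$

Put $e_k=\|x_k-v_k\|$ and $\Delta_k=v_{k+1}-v_k$. By (3.4), $e_{k_0}\le\delta\sqrt\ell+LhT+h$. Expanding the squares gives

$$e_{k+1}^2-e_k^2=\|x_{k+1}-z_k\|^2-\|\Delta_k-w_k\|^2-2\nu_k\big(F(z_k)-F(v_{k+1})\big)^T(z_k-v_{k+1}).$$

All sums below run over $k_0\le k<k_1$. Put $W=\sum\|w_k\|^2$ and $V=\sum(\|w_k\|^2-h_k^2)$. Monotonicity and (3.1) give

$$e_{k_1}^2+\sum\|\Delta_k-w_k\|^2\le e_{k_0}^2+V. \tag{3.8}$$

By Lemma 3.6, $\|v_k-x^*\|^2=\|v_{k+1}-x^*\|^2+\|\Delta_k\|^2$ for every $x^*\in S$. Therefore

$$\ell r^2=\operatorname{dist}(v_{k_1},S)^2+\sum\|\Delta_k\|^2. \tag{3.9}$$

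Write $v_{k_1}=(b,\dots,b)$. Averaging over the blocks shows that some block $a$ of $x_{k_1}$ satisfies

$$\|a-b\|^2+\sqrt\ell\,\|G(a)\|^2\le e_{k_1}^2/\ell+\ell^{-1/4}.$$

Neither sequence moves away from any solution, so $b$ and $e_{k_1}^2/\ell$ stay bounded. Thus $a$ stays bounded and $G(a)\to0$, which implies $\operatorname{dist}(a,S_G)\to0$. It follows that

$$\operatorname{dist}(v_{k_1},S)\le e_{k_1}+o(\sqrt\ell). \tag{3.10}$$

Combining (3.8)–(3.10) with Minkowski's inequality, we obtain

$$r\sqrt\ell\le\Big(e_{k_1}^2+\sum\|\Delta_k\|^2\Big)^{1/2}+o(\sqrt\ell)\le\sqrt W+\sqrt V+(\delta+o(1))\sqrt\ell. \tag{3.11}$$

**Case I** Suppose the runs are admissible. Since $W\le Nh^2$, we can write $W=(1-\lambda^2)Nh^2$ with $\lambda\in[0,1]$. By (3.1),

$$\sum h_k^2\ge\mu^2\sum\|w_k\|^4\ge\mu^2W^2/N=(1-\lambda^2)W,$$

so $V\le\lambda^2W$. Hence

$$(\sqrt W+\sqrt V)^2\le(1-\lambda)(1+\lambda)^3Nh^2\le\tfrac{27}{16}Nh^2 .$$

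Substituting into (3.11), and letting $\ell\to\infty$ and then $\delta\to0$, proves the first claim.

**Case II** Suppose the runs are regular. Lemma 3.4 gives $N=O(\ell)$ and $V\le CN\ell^{-1/8}=o(\ell)$. The lower bound now follows from (3.11) and $W\le Nh^2$.

For the upper bound we split the run into three parts.

- By (3.5), $c^2k_0\le2h\Lambda(T)=O(\sqrt\ell)$.
- For $k_0\le k<k_1$ we have $h_k\ge\rho h-C\ell^{-1/8}$. So (3.2) gives $(k_1-k_0)\rho^2h^2\le((r+\delta)^2+o(1))\ell$.
- By (3.8) and (3.10), $\operatorname{dist}(x_{k_1},S)\le(2\delta+o(1))\sqrt\ell$. So (3.2) gives $c^2(N-k_1)\le(4\delta^2+o(1))\ell$.

Adding the three counts and letting $\delta\to0$ completes the proof. □

Without an error bound, $M$ can greatly overestimate $N$. For instance, a small fast rotation superimposed on a slow drift makes the flow long, but the iteration damps it. To compare runs on a general problem we therefore restart the flow whenever the residual halves.

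**Theorem 3.12** *There are constants $\epsilon'>0$ and $C$, depending only on $L$, $\epsilon$ and the parameters, with the following property. Let Assumption 3.1 hold, and suppose some admissible run from $x_0$ with tolerance $\epsilon'$ stops after $\bar N$ iterations. Then every regular run from $x_0$ with tolerance $\epsilon$ and the same $\mu$ satisfies*

$$N\le C(1+\bar N)\ln(2+\bar N).$$

*Proof* Take $\epsilon'=\epsilon c^2/(8h^2)$, with $c$ from (3.3). We mark the quantities of the admissible run with bars and denote its returned point by $\hat x$.

Divide its steps into phases. The first phase begins at index $0$. A phase that begins at $i$ ends just before the first $k<\bar N$ with $k>i$ and $\|F(\bar z_k)\|<\frac12\|F(\bar z_i)\|$, or at the end of the run if there is no such $k$. Let the phases contain $n_1,\dots,n_J$ steps. We have $\|F(\bar z_k)\|>\epsilon'$ for $k<\bar N$, and $\|F(\bar z_0)\|\le\epsilon'+Lh(\bar N+2)$ if $\bar N\ge1$. Hence $J\le C\ln(2+\bar N)$.

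Define a piecewise trajectory $U$ as follows. During a phase beginning at $i$, it solves $U'=-F(U)$ with $U(\bar t_i)=\bar z_i$. From time $\bar t_{\bar N}$ on, it solves the same equation starting from $\hat x$.

In phase $j$ the speed of $U$ is at most twice that of $\bar X$, so $U$ has length at most $2hn_j$ there. By (3.5), at the end of this phase $\|\bar X-U\|^2\le h^2(1+4n_j)$. The jump of $U$ that follows is therefore at most

$$h+h\sqrt{1+4n_j}\le4h\sqrt{n_j}.$$

The jumps thus sum to at most $4h\sqrt{J\bar N}$.

Now compare $U$ with the regular run. After time $\bar t_{\bar N}$ the speed of $U$ is at most $\epsilon'$. Also $t_N\le Nh/\epsilon$ by Step 5. Hence

$$A:=\int_0^{t_N}\|F(U)\|\,dt\le2h\bar N+\epsilon'Nh/\epsilon .$$

Put $E=\|X-U\|^2+H$, so that $E(0)\le h^2$. Between jumps $E$ obeys (3.5), and at a jump $\sqrt E$ increases by at most the size of the jump. Repeated use of $\sqrt{(a+b)^2+d}\le a+\sqrt{b^2+d}$, valid for $a,b,d\ge0$, gives

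$$c\sqrt N\le\sqrt{E(t_N)}\le h+4h\sqrt{J\bar N}+\sqrt{2hA}\le h+4h\sqrt{J\bar N}+2h\sqrt{\bar N}+\tfrac c2\sqrt N .$$

Therefore $N\le C(1+J\bar N)$. □

## 4 Numerical comparison

We compare Corollary 3.8 with the counts published in [10], where $\mu=0.3$ and $\rho=0.7$. No new runs were made, and the problem numbers are those of [10].

Problems 4.1 and 4.3 are block problems with $p=1$ and $a_0=1$. Their blocks are $G(a)=e^a-1$ and $G(a)=a-\sin|a|$, so $\Lambda=\Lambda(\infty)=\sqrt n$. In Problem 4.4, $F_i(x)=x_i-e+O(n^{-2})$ for $i<n$ and bounded components, so $\Lambda\sim(e-1)\sqrt n$.

The comparison is illustrative. The published runs did not use our safeguards, and $e^a-1$ is only locally Lipschitz. Also, Problems 4.1 and 4.4 were posed on $\mathbb R^n_+$, whose interior contains their trajectories.

**Table 1** Leading terms of the bounds and reported counts for the three largest dimensions

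| Problem | $n$ | $\mu\Lambda$ | 3TCGPB1 | 3TCGPB2 | $\mu\Lambda/\rho$ |
|---|---|---|---|---|---|
| 4.1 | 10,000 | 30.0 | 38 | 38 | 42.9 |
| | 20,000 | 42.4 | 52 | 52 | 60.6 |
| | 50,000 | 67.1 | 82 | 82 | 95.8 |
| 4.3 | 10,000 | 30.0 | 39 | 39 | 42.9 |
| | 20,000 | 42.4 | 54 | 54 | 60.6 |
| | 50,000 | 67.1 | 82 | 82 | 95.8 |
| 4.4 | 10,000 | 51.5 | 75 | 75 | 73.6 |
| | 20,000 | 72.9 | 99 | 102 | 104.1 |
| | 50,000 | 115.3 | 145 | 151 | 164.7 |

In eight of the nine rows the counts lie between the two leading terms. In the remaining row they exceed the upper term by less than two. For $n=100$ and $n=1000$ the lower-order terms are not negligible.

In Problem 4.2 the initial residual does not depend on $n$, and the reported counts are nearly constant. We omit Problem 4.5 because its results do not match its printed data. There $L\le4.5$ and $\|F_0\|\ge5.5\sqrt{n-2}$, so at $n=50\,000$ the test $\|F_k\|\le10^{-5}$ requires at least 82 iterations. One reported count is 77.

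The growth comes from keeping $\mu$ fixed. On a block problem, take $\xi_k=0$ and $s_k=s$, and replace $\mu$ by $\mu/\sqrt\ell$ and $\epsilon$ by $\epsilon\sqrt\ell$. Substitution in (1.2)–(1.4) shows that Algorithm 1 then repeats the one-block run in every block. Its count is independent of $\ell$.

## 5 Conclusion

We have determined how the cost of the safeguarded three-term projection methods grows on unconstrained monotone Lipschitz block problems at a fixed tolerance. It has order $\sqrt n$ exactly when the flow has finite length, and order $n$ exactly when the flow does not converge. Every intermediate exponent occurs. While the line search (1.3) is kept with a fixed $\mu$, no choice of directions improves these orders. On general problems the possible gain is at most logarithmic, in the sense of Theorem 3.12.

We have not treated active constraints. We also do not know whether the constant $16/27$ is optimal, or whether the logarithm in Theorem 3.12 can be removed.
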